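# Sampling Products of Experts in Logarithmically Many Sweeps, with Applications to Sparse and Student-t Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the mixing time of the auxiliary-variable Gibbs sampler for overcomplete products of experts. For Laplace, total-variation, Bessel and hyper-Laplacian experts, every sweep reduces the relative entropy to the target by a constant factor. This factor does not depend on the dimension, on the number $m$ of experts, or on the filters. Started at the origin, the sampler therefore reaches total variation distance $\varepsilon$ in $O(\log(m/\varepsilon))$ sweeps, and the order $\log m$ cannot be improved. For Student-t experts such a contraction is false. We restore it by running the sampler in the Fourier dual of the model, at the same cost per sweep, and obtain $O(\log(m/\varepsilon))$ sweeps from every starting point. We also prove an $O(\log^2(m/\varepsilon))$ bound for the usual Student-t sampler and derive an approximation scheme for the partition function.

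## 1. Introduction

A product of experts multiplies simple functions of many linear filter responses (Hinton, 2002). Total-variation priors, products of Student-t experts (Welling et al., 2002) and Fields of Experts (Roth and Black, 2009) all have this form. When there are more filters than dimensions, the responses are dependent and the partition function has no closed form in general. Likelihood-based learning then requires samples from the model.

Welling et al. (2002) proposed to give each expert a latent scale and to alternate between the scales and the signal. Kuric et al. (2025) extended this two-block Gibbs sampler to many imaging models and found it very efficient in experiments. We ask how many sweeps it needs, in the worst case over the filters.

To our knowledge, published results do not answer this question. Awadelkarim et al. (2026) prove geometric ergodicity for related samplers, which is a statement about one model at a time. Lee and Zhang (2024) obtain polynomial mixing bounds for the Bayesian lasso. Both works concern posteriors, whereas we study centered models. Ascolani et al. (2024) prove entropy contraction for Gibbs samplers with strongly log-concave targets, at a rate governed by a condition number. Our targets need not be log-concave, and our filters may be arbitrarily ill-conditioned. For the partition function, Weiss and Freeman (2007) give bounds and Cai et al. (2025) use importance sampling.

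We prove the following, uniformly over all filters.

- For a class of *regular* experts, which includes $e^{-|t|^b}$ for $0<b\le1$, each sweep contracts relative entropy by a constant factor. The worst-case mixing time from the origin is $O(\log m)$, and this order is attained (Proposition 5 and Remark 1).
- For integrable Student-t experts, the same holds for a sampler that runs in the dual model (Proposition 6). The usual sampler has no such contraction, but it mixes in $O(\log^2 m)$ sweeps (Remark 2 and Proposition 7).

A spectral gap alone would not give these bounds. Even for independent coordinates, the $\chi^2$-divergence of a cold start is exponential in $m$ or infinite, so a constant gap yields at best a bound linear in $m$. The usual route through a logarithmic Sobolev inequality is also closed, because the latent log-scales have exponential tails. We use instead the fact that every law *produced by the sampler* satisfies a one-sided tail bound along each coordinate line.

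Several ingredients are known. Convexity of the log-determinant in the log-scales was exploited for gradient fields by Brydges and Spencer (2012). Transport proofs that retain the Jacobian term appear in Talagrand (1996) and Cordero-Erausquin (2002, 2017), and Ascolani et al. (2024) apply triangular maps to Gibbs samplers. Reductions to coordinate lines are used in Ledoux (2001), and restricted entropy inequalities for exponential tails in Bobkov and Ledoux (1997). The dual model is an instance of normal factor graph duality (Forney, 2001; Al-Bashabsheh and Mao, 2011). Molkaraie (2022) ran a Gibbs sampler in the dual of a Gaussian field and gave the local relation between primal and dual variances that we use in Section 4.

Sections 2–4 describe the model, the sampler and the dual. Section 5 proves two transport inequalities, which Sections 6 and 7 apply to regular and to Student-t experts. Section 8 treats the partition function. Two appendices contain technical verifications.

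## 2. The Primal Model

Let $W_1,\dots,W_m$ be matrices with $d$ columns and at most $r$ rows, and let $\Lambda\succeq0$. We assume that $\Lambda+\sum_jW_j^{\mathsf T}W_j$ is invertible. The case $\Lambda=0$ is the main one. The target density on $\mathbb R^d$ is

$$p(x)=\frac1Z\,e^{-x^{\mathsf T}\Lambda x/2}\prod_{j=1}^m\psi_j(t_j),\qquad t_j=\|W_jx\|. \tag{1}$$

Each expert is a Gaussian scale mixture,

$$\psi_j(t)=\int_{\mathbb R}\exp\big(-V_j(u)-e^ut^2/2\big)\,du,$$

where $V_j$ is convex and twice continuously differentiable.

We call an expert **regular** if $V'$ has a finite positive limit at $+\infty$ and $V''/V'$ has a finite negative limit at $-\infty$.

### 2.1 Examples from Image Modeling

- **Bessel and Laplace experts.** The potential $V(u)=e^{-u}+\beta u$, with $\beta>0$, is regular and gives $\psi(t)\propto|t|^\beta K_\beta(\sqrt2|t|)$. For $\beta=1/2$ this is $e^{-\sqrt2|t|}$ up to scale. Difference filters then give the anisotropic ($r=1$) and isotropic ($r=2$) total-variation priors.

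- **Hyper-Laplacian experts.** The expert $e^{-|t|^b}$ with $0<b<1$ is regular, as shown in Appendix B. It is not log-concave.

- **Student-t experts.** The potential $V(u)=e^u-\alpha u$ gives $\psi(t)\propto(1+t^2/2)^{-\alpha}$. This expert is integrable exactly when $\alpha>1/2$. It is not regular.

In a *regular model*, the experts come from a fixed finite list of regular experts, or are Bessel experts with $\beta$ in a fixed compact subset of $(0,\infty)$. In a *Student-t model*, $r=1$, $\Lambda=0$, and the $\alpha_j$ lie in a fixed compact subset of $(1/2,\infty)$.

All constants $c,C,\delta$, including those in $O(\cdot)$, depend only on $r$ and on this list or compact set. We take $0<\varepsilon<1/2$ throughout.

## 3. The Gibbs Sampler

Define

$$M(u)=\Lambda+\sum_je^{u_j}W_j^{\mathsf T}W_j,\qquad \varphi(u)=\tfrac12\log\det M(u),\qquad U(u)=\sum_jV_j(u_j)+\varphi(u).$$

The mixture representation defines a joint law of $(x,u)$ with marginals $p$ and $\pi\propto e^{-U}$. Its conditionals are

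$$p(u\mid x)=\prod_j\frac{\exp(-V_j(u_j)-e^{u_j}t_j^2/2)}{\psi_j(t_j)},\qquad \mathcal N_u=\mathcal N\big(0,M(u)^{-1}\big). \tag{2}$$

A **sweep** draws $u\sim p(\cdot\mid x)$ and then $x\sim\mathcal N_u$. It needs $m$ independent scalar draws and one linear solve with a randomly perturbed right-hand side (Papandreou and Yuille, 2010). We count sweeps and assume that they are carried out exactly.

Write $D(\cdot\|\cdot)$ for relative entropy, and put $\ell_j(u)=\mathrm E_{\mathcal N_u}[e^{u_j}t_j^2]$.

**Proposition 1.** *In a regular or Student-t model:*

*(a) $\varphi$ is convex, and $\partial_j\varphi=\ell_j/2\in[0,r/2]$.*

*(b) If $\|\eta\|_\infty\le1/2$, then*
$$\log\mathrm E_{\mathcal N_u}\exp\Big(\tfrac12\sum_j\eta_j(\ell_j-e^{u_j}t_j^2)\Big)\le\tfrac r2\|\eta\|^2.$$

*(c) $D\big(p(\cdot\mid x)\,\|\,\pi\big)\le Cm+\frac12\sum_jt_j^2$.*

**Proof.** Let $P_j=e^{u_j}M^{-1/2}W_j^{\mathsf T}W_jM^{-1/2}$. These matrices are positive semidefinite, have rank at most $r$, and satisfy $\sum_jP_j\preceq I$. Hence $2\partial_j\varphi=\operatorname{tr}P_j=\ell_j\in[0,r]$.

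Put $Q=\sum_j\eta_jP_j$. Since $\operatorname{tr}P_iP_j\ge0$ and $2\eta_i\eta_j\le\eta_i^2+\eta_j^2$,

$$\operatorname{tr}Q^2\le\sum_j\eta_j^2\ell_j .$$

The Hessian of $\varphi$ in direction $\eta$ is $\frac12(\sum_j\eta_j^2\ell_j-\operatorname{tr}Q^2)$, which proves (a). In (b) we have $\|Q\|\le1/2$, and the left side equals $\frac12\operatorname{tr}(Q-\log(I+Q))\le\frac12\operatorname{tr}Q^2$.

For (c), part (a) gives

$$-\tfrac r2\sum_j(u_j)_-\le\varphi(u)-\varphi(0)\le\tfrac r2\sum_j(u_j)_+ . \tag{3}$$

Thus $\log\int e^{-U}\le Cm-\varphi(0)$, and

$$\log\frac{p(u\mid x)}{\pi(u)}\le Cm-\sum_j\log\psi_j(t_j)+\tfrac r2\sum_j(u_j)_+ .$$

Restricting the integral for $\psi_j$ to $u\le0$ shows that $-\log\psi_j(t)\le C+t^2/2$. Under (2), $u_j$ is stochastically largest when $t_j=0$, so $\mathrm E(u_j)_+\le C$. ∎

By (a),

$$V_j'(u_j)\le\partial_jU(u)\le V_j'(u_j)+r/2. \tag{4}$$

Each marginal of $\pi$ therefore lies stochastically between the densities proportional to $e^{-V_j(u)-ru/2}$ and $e^{-V_j(u)}$. In particular, it has exponential tails, uniformly in the filters.

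## 4. The Dual Model

In this section $r=1$ and $\Lambda=0$. Stack the filters into an $m\times d$ matrix $W$, and let the columns of $\tilde W$ be a basis of $\ker W^{\mathsf T}$. The dual model is the model (1) on $\mathbb R^{m-d}$ whose filters are the rows of $\tilde W$ and whose potentials are

$$\tilde V_j(u)=V_j(-u)-u/2. \tag{5}$$

Its experts are the Fourier transforms of the $\psi_j$, up to scale. We mark dual quantities with a tilde and write $\xi\in\mathbb R^m$ for the vector of dual filter responses.

**Proposition 2.** *We have $\ell_j(u)+\tilde\ell_j(-u)=1$ and $\tilde U(-u)=U(u)+\tilde\varphi(0)-\varphi(0)$. In particular, $\tilde\pi(-u)=\pi(u)$.*

**Proof.** Let $S=\operatorname{diag}(e^{u_j})$. The column spaces of $S^{1/2}W$ and $S^{-1/2}\tilde W$ are orthogonal complements. The orthogonal projections onto them have diagonals $\ell(u)$ and $\tilde\ell(-u)$, which gives the first identity.

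It follows that $\partial_j[\varphi(u)-\tilde\varphi(-u)]=1/2$. Integrating this relation and using (5) gives the second identity. ∎

The first identity is the variance mapping of Molkaraie (2022), here applied conditionally on the scales.

The same projections show how to sample in the dual without forming $\tilde W$. For $z\sim\mathcal N(0,I_m)$, put

$$x=(W^{\mathsf T}SW)^{-1}W^{\mathsf T}S^{1/2}z,\qquad \xi=S^{1/2}z-SWx. \tag{6}$$

Then $x\sim\mathcal N_u$, and $\xi$ has the conditional law of the dual responses given the dual log-scales $-u$. A primal sweep keeps the solution of a least-squares problem, and a dual sweep keeps its weighted residual.

By (5), the dual of a Student-t expert is the Bessel expert with $\beta=\alpha-1/2$. **The dual of a Student-t model is therefore regular.**

## 5. Relative Entropy and Two Transport Inequalities

Consider a regular or Student-t model. Let $\mu$ be a compactly supported law on $\mathbb R^d$ with $D(\mu\|p)<\infty$. Draw $x\sim\mu$ and $u\sim p(\cdot\mid x)$. Let $\nu$ be the law of $u$, and let $q_u$ be the law of $x$ given $u$. Put $\mathcal D=D(\nu\|\pi)$. By the chain rule, the entropy lost in this step is

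$$\Delta:=D(\mu\|p)-\mathcal D=\mathrm E_\nu D(q_u\|\mathcal N_u). \tag{7}$$

Differentiating $\nu(u)=\int p(u\mid x)\,\mu(dx)$ gives

$$-\partial_j\log\nu=V_j'(u_j)+\tfrac12\mathrm E_{q_u}[e^{u_j}t_j^2]\ \ge\ V_j'(u_j). \tag{8}$$

Let $T$ be the Knothe map from $\pi$ to $\nu$, and let $R=T^{-1}$. Appendix A recalls these maps and justifies the integrations by parts below. From now on, expectations refer to the coupling

$$v\sim\pi,\qquad u=T(v)\sim\nu,\qquad \theta=u-v.$$

We abbreviate $T_j'=\partial_jT_j(v)$ and $R_j'=\partial_jR_j(u)$. Both are positive, and

$$\log\frac{\nu(u)}{\pi(u)}=U(u)-U(v)-\sum_j\log T_j'=U(u)-U(v)+\sum_j\log R_j'. \tag{9}$$

Proposition 1(b) only allows bounded test vectors, so we truncate the displacement. For $K\ge1$, let $\chi(y)=K\tanh(y/K)$. Then

$$|y-\chi(y)|\le\min\Big\{\frac{y^2}{K},\frac{|y|^3}{K^2}\Big\},\qquad 0\le-\log\chi'(y)\le\min\Big\{\frac{y^2}{K^2},\frac{2|y|}K\Big\}. \tag{10}$$

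Finally, define $F(y)=y-1-\log y$, which satisfies $F(y)\ge\frac12(1-y)_+^2$, and

$$B_j=V_j(u_j)-V_j(v_j)-V_j'(v_j)\theta_j,\qquad G_j=V_j'(u_j)\chi(\theta_j)-V_j(u_j)+V_j(v_j).$$

**Proposition 3.** *We have*

$$\mathcal D\ge\sum_j\mathrm E\big[B_j+F(T_j')\big] \tag{11}$$

*and*

$$2K\Delta\ge\mathcal D+\sum_j\mathrm E\Big[G_j+\tfrac12(1-R_j')_+^2-\tfrac r2|\theta_j-\chi(\theta_j)|-\tfrac{1+r}{K}\theta_j^2\Big]. \tag{12}$$

**Proof.** Convexity of $\varphi$ gives $U(u)-U(v)\ge\langle\nabla U(v),\theta\rangle+\sum_jB_j$. Integration by parts under $\pi$ gives $\mathrm E[\partial_jU(v)\theta_j]=\mathrm E[T_j'-1]$. The first form of (9) now yields (11).

For (12), let $a=\nabla\log(\nu/\pi)(u)$. By (8) and Proposition 1(a),

$$a_j=\tfrac12\mathrm E_{q_u}[\ell_j-e^{u_j}t_j^2].$$

For fixed $u$, apply the variational inequality $\mathrm E_qh\le D(q\|\mathcal N)+\log\mathrm E_{\mathcal N}e^h$ and Proposition 1(b), with $\eta_j=\chi(\theta_j)/(2K)$. Averaging over $u$ and using (7), we get

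$$\sum_j\mathrm E[a_j\chi(\theta_j)]\le2K\Delta+\frac r{4K}\mathrm E\|\theta\|^2. \tag{13}$$

On the other hand, $\theta_j=u_j-R_j(u)$, so integration by parts under $\nu$ gives

$$\mathrm E[a_j\chi(\theta_j)]=\mathrm E\big[\partial_jU(u)\chi(\theta_j)+\chi'(\theta_j)(R_j'-1)\big].$$

Sum over $j$ and subtract the expectation of the second form of (9). Since $\varphi(u)-\varphi(v)\le\frac12\sum_j\ell_j(u)\theta_j$,

$$\sum_j\mathrm E[a_j\chi(\theta_j)]-\mathcal D\ge\sum_j\mathrm E\Big[G_j-\tfrac r2|\theta_j-\chi(\theta_j)|+\chi'(\theta_j)(R_j'-1)-\log R_j'\Big].$$

For $0<b\le1$ and $y>0$,

$$b(y-1)-\log y=F(by)+(1-b)+\log b\ge\tfrac12(1-y)_+^2+\log b.$$

Take $b=\chi'(\theta_j)$ and $y=R_j'$. Then (10) and (13) give (12). ∎

## 6. Details for Regular Experts

Translating $u_j$ only rescales $W_j$. After such translations we may assume that, for constants $\kappa,L>0$, every potential $V=V_j$ satisfies

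$$\begin{gathered}V'(2)\le-1,\qquad V''\ge-\kappa V'\ \text{ on }(-\infty,2],\\ |V'|\le L\ \text{ on }[1,\infty),\qquad \int_0^\infty e^{V(-1)-V(y-1)}dy\le L.\end{gathered} \tag{14}$$

In particular, $V''\ge\kappa$ on $(-\infty,2]$. For Bessel experts with $\beta$ in a compact set, one translation and one pair $(\kappa,L)$ serve for all $\beta$.

Let $\rho$ be the conditional density of either $\pi$ or $\nu$ on a line parallel to the $j$th axis. By (4) and (8), $-(\log\rho)'\ge V_j'$. Convexity of $V_j$ and (14) then give

$$H(z):=\int_z^\infty\rho\ \le\ L\rho(z)\qquad(z\ge-1). \tag{15}$$

The next inequality substitutes for strong convexity on the right half-line.

**Proposition 4.** *Let $\rho$ satisfy (15), and let $f$ be increasing and continuously differentiable. Then*

$$\int_{\{z\ge|f(z)|\}}(z-f(z))^2\rho\,dz\le C\int\Big[\mathbf 1_{[-1,0]}(z)\min\{(z-f(z))^2,1\}+(1-f'(z))_+^2\Big]\rho\,dz .$$

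**Proof.** Call the left side $I$. Put $g(z)=(z-f(z))_+$ and fix $y\in[-1,0]$. By (15), $H(z)\le H(0)e^{-z/L}$ for $z\ge0$. Since $g'\le1$, the integral $\int_y^\infty g^2\rho$ is finite.

Suppose first that $g(y)\le1$. Fubini's theorem and (15) give

$$\int_y^\infty g^2\rho\le g(y)^2H(y)+2L\int_y^\infty g\,(1-f')_+\,\rho .$$

Using $2Lg(1-f')_+\le g^2/2+2L^2(1-f')_+^2$, we obtain

$$I\le2Lg(y)^2\rho(y)+4L^2\int(1-f')_+^2\rho .$$

Suppose next that $g(y)>1$. On the domain of $I$ we have $0\le z-f(z)\le2z$. Hence

$$I\le4\int_0^\infty z^2\rho\le8L^2H(0)\le8L^3\rho(y).$$

In both cases $I\le C\min\{g(y)^2,1\}\rho(y)+C\int(1-f')_+^2\rho$. Averaging over $y\in[-1,0]$ finishes the proof. ∎

We can now prove the main result.

**Proposition 5.** *For regular models there is $\delta>0$, independent of $d$, $m$, $\Lambda$ and the filters, with the following property. If $x$ has any law $\mu$, and $\nu$ is the law of $u\sim p(\cdot\mid x)$, then*

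$$D(\nu\|\pi)\le(1-\delta)\,D(\mu\|p). \tag{16}$$

*The law $\mu_k$ after $k\ge1$ sweeps from a point $x_0$ satisfies*

$$D(\mu_k\|p)\le(1-\delta)^{k-1}\Big(Cm+\tfrac12\sum_j\|W_jx_0\|^2\Big). \tag{17}$$

*In particular, $O(\log(m/\varepsilon))$ sweeps from $x_0=0$ give total variation distance at most $\varepsilon$.*

**Proof.** Assume first that $\mu$ is as in Section 5. Define

$$\mathcal R=\sum_j\mathrm E\Big[\mathbf 1_{[-1,0]}(u_j)\min\{\theta_j^2,1\}+(1-R_j')_+^2\Big].$$

*Step 1: the displacement.* We claim that

$$\mathrm E\|\theta\|^2\le C_1(\mathcal D+\mathcal R). \tag{18}$$

For each $j$, at least one of the following three cases occurs.

- **$u_j+v_j\le0$.** At least half of the segment between $u_j$ and $v_j$ lies where $V_j''\ge\kappa$. Taylor's formula gives $B_j\ge\kappa\theta_j^2/8$. By (11), these terms contribute at most $8\mathcal D/\kappa$.

- **$v_j\ge|u_j|$.** Apply Proposition 4 on the coordinate lines of $\pi$, with $f=T_j$. If $v_j\in[-1,0]$, then $B_j\ge\frac\kappa2\min\{\theta_j^2,1\}$. Also $(1-T_j')_+^2\le2F(T_j')$. By (11), these terms contribute at most $C\mathcal D$.

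- **$u_j\ge|v_j|$.** Apply Proposition 4 on the coordinate lines of $\nu$, with $f=R_j$. These terms contribute at most $C\mathcal R$.

This proves (18). The third case is where we need the inequality in (8).

*Step 2: the potential term.* We claim that for $K\ge\max\{1,4/\kappa\}$,

$$G_j\ge c\,\mathbf 1\{u_j\le1\}\min\{\theta_j^2,1\}-L|\theta_j-\chi(\theta_j)|, \tag{19}$$

where $c>0$ depends only on $\kappa$. We drop the index $j$.

If $u>1$, convexity gives $G\ge V'(u)(\chi(\theta)-\theta)$, and $|V'(u)|\le L$.

Now let $u\le1$, and put $b=-V'(u)\ge-V'(2)\ge1$. If $\theta\ge0$, then

$$G\ge b(\theta-\chi(\theta))+\kappa\theta^2/2\ge\kappa\theta^2/2 .$$

If $\theta=-y<0$, then

$$G=\int_0^y\big[b\chi'(z)+V'(u+z)\big]\,dz .$$

For $z\le2-u$, (14) gives $-V'(u+z)\le be^{-\kappa z}$, and (10) gives $\chi'(z)\ge e^{-\kappa z/2}$. The integrand is then at least $e^{-\kappa z/2}-e^{-\kappa z}\ge0$. For $z>2-u$, the integrand is at least $V'(2)(1-\chi'(z))\ge-L(1-\chi'(z))$. Since $2-u\ge1$,

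$$G\ge\int_0^{\min\{y,1\}}\big(e^{-\kappa z/2}-e^{-\kappa z}\big)dz-L\big(y-\chi(y)\big).$$

This proves (19).

*Step 3: the choice of $K$.* Substitute (19) and (10) into (12). For constants $c_2\in(0,1/2]$ and $C_2$ that do not depend on $K$,

$$2K\Delta\ge\mathcal D+c_2\mathcal R-\frac{C_2}K\,\mathrm E\|\theta\|^2 .$$

Take $K=\max\{1,4/\kappa,C_1C_2/c_2\}$. Then (18) gives $2K\Delta\ge\mathcal D/2$. By (7), this is (16) with $\delta=1/(1+4K)$.

For a general $\mu$ with finite relative entropy, condition on $\|x\|\le n$ and let $n\to\infty$. The input entropies converge and the output laws converge in total variation. Lower semicontinuity of relative entropy preserves (16).

Drawing $x$ given $u$ does not increase relative entropy. So (17) follows from (16) and Proposition 1(c), and the last assertion follows from Pinsker's inequality. ∎

**Remark 1.** The order $\log m$ is necessary. Take $m$ independent coordinates, each with one Laplace expert, and start at the origin.

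After one sweep, a coordinate has density ratio $1+h\propto e^{\sqrt2|x|}K_0(\sqrt2|x|)$ with respect to its target. This function lies in $L^4$ and is strictly decreasing in $|x|$, so $\mathrm E[h\mid u]$ is not identically zero.

The one-coordinate sweep operator $\mathsf P$ is self-adjoint and positive semidefinite, and $\langle h,\mathsf Ph\rangle=\|\mathrm E[h\mid u]\|_2^2>0$. The spectral theorem and Jensen's inequality give $\|\mathsf P^kh\|_2\ge e^{-C(k+1)}$. By Hölder's inequality,

$$\|\mathsf P^kh\|_1\ge\|\mathsf P^kh\|_2^3/\|h\|_4^2\ge e^{-C'(k+1)}.$$

For a small enough $c>0$ and $k\le c\log m$, the $m$ independent copies are therefore at total variation distance $1-o(1)$ from the target.

## 7. Details for Student-t Experts

Write $s_j=e^{u_j}$, and let $\Gamma_\alpha$ denote a gamma variable with shape $\alpha$ and unit rate. The primal update in (2) is

$$s_j=\frac{\Gamma_{\alpha_j}}{1+t_j^2/2}. \tag{20}$$

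### 7.1 The Dual Sampler

Starting from any $x_0$, proceed as follows.

1. Draw the scales by (20).
2. Repeat $k$ times: compute $\xi$ by (6) with a fresh $z$, and then draw each $s_j$ independently from the generalized inverse Gaussian density proportional to $s^{\alpha_j-3/2}\exp(-s-\xi_j^2/(2s))$.
3. Output $x$ from (6), again with a fresh $z$.

**Proposition 6.** *In a Student-t model, for every $W$ and every $x_0$, the output law $\mu_k$ satisfies*

$$D(\mu_k\|p)\le Cm(1-\delta)^{k-1}.$$

*Thus $O(\log(m/\varepsilon))$ sweeps give total variation distance at most $\varepsilon$.*

**Proof.** If $m=d$, then $\xi=0$ and step 2 samples $\pi$ exactly. Otherwise, Section 4 shows that step 2 is the Gibbs sampler of the dual model, whose log-scales are $-u$. That model is regular.

In the first repetition, $\mathrm E\xi_j^2\le\mathrm Es_j\le\alpha_j$, whatever $x_0$ is. By Proposition 1(c) and convexity of relative entropy, the resulting law of $-u$ has relative entropy at most $Cm$ with respect to $\tilde\pi$. By (16), each further repetition multiplies this bound by $1-\delta$.

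Proposition 2 transfers the bound to the law of $u$ and $\pi$. Step 3 maps $\pi$ to $p$ and does not increase relative entropy. ∎

**Remark 2.** The primal sampler does not satisfy (16), even for $m=d=1$. In that case $\pi$ is the law of $\log\Gamma_{\alpha-1/2}$. Let $u$ be uniform on $[-\tau-1,-\tau]$, so that its relative entropy is $(\alpha-\frac12)\tau+O(1)$.

Drawing $x$ and then new scales gives $u'=u+\log\Gamma_\alpha-\log(e^u+z^2/2)$, with $z$ standard normal. This variable has mean $-\tau+O(1)$ and bounded variance. Its relative entropy is therefore at least $(\alpha-\frac12)\tau-O(1)$. The ratio of the two entropies tends to one as $\tau\to\infty$.

### 7.2 The Primal Sampler

The obstruction in Remark 2 requires very small scales. A chain started at the origin rarely produces them.

**Proposition 7.** *In a Student-t model, the sampler (2) started at $x_0=0$ reaches total variation distance $\varepsilon$ within $O(\log^2(m/\varepsilon))$ sweeps.*

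**Proof.** Let $N(y)=\min\{y^2,|y|\}$. We first show, in the setting of Section 5, that

$$\sum_j\mathrm EN(\theta_j)\le C\mathcal D. \tag{21}$$

Let $\rho$ be the conditional density of $\pi$ on a line parallel to the $j$th axis. By (4) and $\alpha_j>1/2$,

$$\int_z^\infty\rho\le C_0\rho(z)\quad(z\ge-1),\qquad \int_{-\infty}^z\rho\le C_0\rho(z)\quad(z\le0).$$

For a continuously differentiable $h\ge0$ and $y\in[-1,0]$, these bounds give $\int h\rho\le h(y)+C_0\int|h'|\rho$ and $1\le2C_0\rho(y)$. Averaging over $y$, we get

$$\int h\rho\le2C_0\int_{-1}^0h\rho+C_0\int|h'|\rho .$$

Take $h=\sqrt{1+\theta_j^2}-1$, which is comparable to $N(\theta_j)$. Then $|h'|\le\min\{\sqrt{2h},1\}\,|T_j'-1|$, so

$$C_0|h'|\le h/2+CN(T_j'-1)\le h/2+4CF(T_j').$$

For $v_j\in[-1,0]$ we also have $B_j=e^{v_j}(e^{\theta_j}-1-\theta_j)\ge ch$. Absorbing $h/2$ and using (11) proves (21).

Next, for $K\ge2$, (10) implies $\chi(y)\ge1-e^{-y}$ for $y\ge0$. For $y<0$ the same inequality holds because $\chi(y)\ge y$. Hence

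$$G_j=e^{u_j}\big(\chi(\theta_j)-1+e^{-\theta_j}\big)+\alpha_j\big(\theta_j-\chi(\theta_j)\big)\ge-\alpha_j|\theta_j-\chi(\theta_j)| .$$

By (12) and (10),

$$\mathcal D\le2K\Delta+C\sum_j\mathrm E\Big[\frac{\theta_j^2}K+\frac{|\theta_j|^3}{K^2}\Big].$$

Let $\tau\ge1$ and $K=K_0\tau$ with $K_0\ge2$. When $|\theta_j|\le\tau$, the bracket is at most $2N(\theta_j)/K_0$. For a large enough constant $K_0$, (21) absorbs these terms and leaves

$$\mathcal D\le C\tau\Delta+C\sum_j\mathrm E\big[|\theta_j|^3\,\mathbf 1\{|\theta_j|>\tau\}\big]. \tag{22}$$

We now bound the tails along the chain. At every sweep, $s_j$ lies stochastically between $\Gamma_{\alpha_j-1/2}$ and $\Gamma_{\alpha_j}$. The upper bound is immediate from (20). The lower bound holds at the first sweep because $x_0=0$.

For the induction step, note that given the current scales, $W_jx$ is centered Gaussian with variance at most $1/s_j$. The next scale therefore stochastically dominates

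$$\Gamma_{\alpha_j}\,\frac{s_j}{s_j+\Gamma_{1/2}},$$

where the gamma variables are independent of each other and of $s_j$. This expression increases with $s_j$. By the beta–gamma identity, it has the law of $\Gamma_{\alpha_j-1/2}$ when $s_j$ does. This proves the lower bound.

The marginals of $\pi$ obey the same two bounds by (4). The last sum in (22) is thus at most $Cme^{-c\tau}$ along the chain. The compact support assumption is removed as in Proposition 5, since conditioning on a large ball at most doubles this bound.

Let $\mathcal D_k$ be the relative entropy of the scales at sweep $k$. We have shown that

$$(1+C\tau)\,\mathcal D_{k+1}\le C\tau\,\mathcal D_k+Cme^{-c\tau}.$$

Proposition 1(c) gives $\mathcal D_1\le Cm$, so $\mathcal D_k\le Cm\,(e^{-c(k-1)/\tau}+e^{-c\tau})$. Take $\tau=C\log(m/\varepsilon)$ and $k\ge1+\tau^2$, and apply Pinsker's inequality. ∎

## 8. Extension to the Partition Function

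**Proposition 8.** *Consider a regular model with $\Lambda=0$, or a Student-t model. Given the values $\psi_j(0)$, one can approximate $Z$ within a factor $1\pm\varepsilon$, with probability at least $3/4$, using $O(m\varepsilon^{-2}\log^3(m/\varepsilon))$ sweeps.*

**Proof.** Since $Z=(2\pi)^{d/2}\int e^{-U}$, Proposition 2 gives the ratio of the primal and dual partition functions explicitly. It therefore suffices to treat regular models.

Let $M_0=M(0)$, and let $Z(\lambda)$ be the partition function with $\Lambda=\lambda M_0$. We have $e^{-\|u\|_\infty}M_0\preceq M(u)\preceq e^{\|u\|_\infty}M_0$. The coordinates of $u$ have exponential tails under both $\pi$ and $p(\cdot\mid0)$, and $d\le rm$. Hence, up to factors $1\pm\varepsilon/10$,

$$Z(\lambda)\approx Z\quad\text{for }\lambda\le(\varepsilon/m)^C,\qquad Z(\lambda)\approx\frac{(2\pi)^{d/2}\prod_j\psi_j(0)}{\sqrt{\det(\lambda M_0)}}\quad\text{for }\lambda\ge(m/\varepsilon)^C.$$

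Connect the two ranges by a geometric sequence with ratio $1-\eta$, where $\eta=(d+1)^{-1/2}$. This takes $n=O(\sqrt d\log(m/\varepsilon))$ steps.

Under the model with parameter $(1-\eta)\lambda$, the variable $Y=\exp(-\eta\lambda x^{\mathsf T}M_0x/2)$ has mean $Z(\lambda)/Z((1-\eta)\lambda)$.

The computation in Proposition 1(a) shows that $\log\det(e^yM_0+M(u))$ is jointly convex in $(u,y)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $y\mapsto\log Z(e^y)$ is concave. Its slope is at least $-d/2$. Therefore

$$\frac{\mathrm EY^2}{(\mathrm EY)^2}=\frac{Z((1-\eta)\lambda)\,Z((1+\eta)\lambda)}{Z(\lambda)^2}\le(1-\eta^2)^{-d/2}\le\sqrt e .$$

Estimate each of the $n$ ratios from $O(n/\varepsilon^2)$ independent samples and multiply the estimates. By Chebyshev's inequality, the product has relative error at most $\varepsilon/2$ with probability at least $7/8$. By Proposition 5, $O(\log(m/\varepsilon))$ sweeps per sample suffice to couple all the samples to exact ones with probability at least $7/8$. ∎

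## 9. Conclusion

For regular experts, the auxiliary-variable Gibbs sampler contracts relative entropy at a rate that no choice of filters can degrade, and it mixes in logarithmically many sweeps. Student-t experts become regular under the Fourier transform. Updating their scales from the least-squares residual therefore gives the same guarantee, from any starting point.

Several questions remain. We have not optimized the constants, and we do not know whether the second logarithm in Proposition 7 is needed. The proofs do not cover finite scale mixtures, or Student-t exponents $\alpha\le1/2$, for which a product can be normalizable although its factors are not. They also do not cover posteriors, where the data add a term to $U$ that need not be convex.

## Appendix A: Knothe Maps and Integration by Parts

In this appendix the constant $C$ may depend on the model and on $\mu$. Since $\mu$ has compact support, (2) and (3) show that $\nu$ and $\pi$ are positive and continuously differentiable, with

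$$\nu+|\partial_j\nu|\le C\big(1+|V_j'|\big)\prod_ie^{-V_i(u_i)},\qquad \pi\le C\prod_ie^{-V_i(u_i)+r(u_i)_-/2}.$$

For regular experts, $V'$ is bounded at $+\infty$. At $-\infty$, both $V$ and $|V'|$ lie between two growing exponentials. For Student-t experts, $V$ is explicit. In both cases $u_j$ and $V_j'(u_j)$ have moments of all orders under both laws. All marginal densities are positive and continuous, by dominated convergence.

The Knothe map $T$ is defined one coordinate at a time. Given $v_1,\dots,v_{j-1}$, the function $v_j\mapsto T_j(v)$ is the increasing map from $\pi(v_j\mid v_{<j})$ to $\nu(u_j\mid T_{<j}(v))$. It is continuously differentiable in $v_j$, and $T_j'$ is the ratio of these two conditional densities. Hence $R_j'=1/T_j'$ and $\prod_jT_j'=\pi(v)/\nu(T(v))$, which is (9).

We used the following rule. Let $\rho$ be a continuously differentiable density on $\mathbb R^m$. Let $h$ be continuously differentiable in its $j$th argument, with $\partial_jh$ bounded above or bounded below. If $h\rho$ and $h\,\partial_j\rho$ are integrable, then

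$$\int(\partial_jh)\,\rho=-\int h\,\partial_j\rho .$$

Indeed, on almost every line, $h\rho$ tends to zero along some sequences tending to $\pm\infty$. Integrate by parts between these points, pass to the limit by monotone and dominated convergence, and apply Fubini's theorem.

In Proposition 3 the rule is applied under $\pi$ to $h=T_j(v)-v_j$, whose derivative is at least $-1$. It is applied under $\nu$ to $h=\chi(u_j-R_j(u))$, whose derivative is at most $1$.

## Appendix B: Regularity of Hyper-Laplacian Experts

Let $a=b/2\le1/2$, and let $X$ be positive stable with $\mathrm Ee^{-\lambda X}=e^{-\lambda^a}$. After rescaling $t$, the expert is $\mathrm Ee^{-Xt^2/2}$, so $e^{-V}$ is the density of $\log X$. This density is log-concave if and only if $a\le1/2$ (Simon, 2011). Thus $V$ is convex.

Put $\gamma=a/(1-a)$ and $y=e^{-\gamma u}$. By Kanter (1975), $\mathrm P(\log X\le u)=\mathrm Ee^{-yA}$, where

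$$A=\Big(\frac{\sin a\omega}{\sin\omega}\Big)^{1/(1-a)}\frac{\sin(1-a)\omega}{\sin a\omega}$$

and $\omega$ is uniform on $(0,\pi)$. As a function of $\omega$, $A$ is increasing and extends smoothly to $0$, where its value is some $A_0>0$.

Write $\mathrm E_y$ and $\operatorname{Var}_y$ for moments under the law tilted by $Ae^{-yA}$. Differentiation gives

$$V'=\gamma-\gamma y\,\mathrm E_yA,\qquad V''=\gamma^2\big(y\,\mathrm E_yA-y^2\operatorname{Var}_yA\big).$$

So $V'\le\gamma$, and the limit of $V'$ at $+\infty$ is positive because $e^{-V}$ is integrable.

For large $y$ we have $\mathrm P(A-A_0\le1/y)\ge c/y$. Splitting the expectation at $A-A_0=y^{-3/4}$ then gives $\mathrm E_y(A-A_0)^2=O(y^{-3/2})$. Hence $V''/V'\to-\gamma$ as $u\to-\infty$, and the expert is regular.
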